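# The Number of Parallel Steps Between Independent Samples of a Gibbs Field

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $\mu$ be a translation invariant pure phase of a finite range potential on $\mathbb Z^d$, with finitely many states and no hard constraints. We consider synchronous machines, with arbitrary updating rules and $m$ binary hidden neurons per site, whose visible equilibrium is exactly the marginal of $\mu$ on a large box. We ask how many steps lead from an equilibrium configuration to an almost independent sample, and prove that the threshold is $(h+m)/(\kappa(m)+m)$. More steps suffice, and fewer do not. Here $h$ is the entropy per site, and $\kappa(m)>0$ is given by a variational formula. The number $\kappa(0)$ also determines how much entropy per site a cellular automaton preserving $\mu$ can renew. For the critical Ising model on an $n\times n$ box, three steps suffice without hidden neurons, whereas exact reversible machines need at least order $n^{7/4}$ steps.

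**Keywords**—Synchronous random fields, Cellular automata, Gibbs distributions, Boltzmann machines, Common information.

## 1. INTRODUCTION

In a synchronous machine, all neurons draw their new states at the same time, independently given the current configuration. Samples are read on the visible neurons, and the other neurons are hidden. Younes [1] proved that every positive distribution on $N$ binary variables is the visible equilibrium of a reversible synchronous Boltzmann machine with at most $2^N-N-1$ hidden neurons.

The reason for updating in parallel is speed, about which a representation theorem says nothing. One step draws from a product measure, so the correlations of the new configuration must come from the old one. Yet the old configuration is what the machine has to forget. We quantify this conflict for Gibbs fields.

Let $\mu$ be a translation invariant pure phase of a finite range potential, as specified in Section 2.1. Let $\mu_n$ be its marginal on a box of $N=n^d$ sites. For an integer $t\ge1$ and a real number $m\ge0$, we study the following property.

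PROPERTY [IND]. *For each large $n$, there is a synchronous machine with at most $mN$ binary hidden neurons and visible equilibrium exactly $\mu_n$, such that, in equilibrium, the visible configuration at time $t$ is asymptotically independent, in total variation, of the whole configuration at time $0$.*

We define a *noise capacity* $\kappa(m)>0$, and prove (Theorem 1) that [IND] holds if

$$t>\frac{h+m}{\kappa(m)+m},$$

and fails if the opposite strict inequality holds. Thus a bounded number of steps suffices at every temperature, even for $m=0$, and the formula says how much time hidden neurons can save.

If there are no hidden neurons and the equilibrium need only be close to $\mu_n$, the threshold is governed by Wyner's common information instead (Theorem 2). The ratio of the two thresholds can be arbitrarily large. For translation invariant local rules preserving $\mu$, the supremum of the entropy per site renewed in $t$ steps is $\min\{h,t\kappa(0)\}$ (Theorem 3). Finally, reversible machines never achieve [IND] unless $\mu$ is a product measure.

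Without hidden neurons, reversible synchronous dynamics exist only for special fields [2,3]. Dai Pra, Scoppola and Scoppola [4] obtain approximate samplers under a Dobrushin condition, by flipping a fraction $o(N^{-1/2})$ of the spins per step. The chains of [5,6] mix in $O(\log N)$ rounds under similar conditions. There, neighbours exchange random proposals within a round, so the transitions are not products. Marcovici and Taati [7] prove logarithmic mixing for positive automata that preserve a product measure. We know of no earlier determination of the optimal number of steps.

Several ideas are borrowed. Mixtures of product measures, and their simulation by random codes, come from Wyner [8]. Exact simulation, and the role of the Rényi divergence of order $\infty$ in it, were studied in [9,10]. Random irreversible chains are known to mix at an "entropic time" [11]. The added difficulty here is that the samples themselves must index the code, so its weights are imposed, and the chain must nevertheless preserve $\mu_n$ exactly. We remove the error of the random code with a flow along canonical paths [12].

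## 2. SYNCHRONOUS MACHINES

### 2.1. Model

Let $F$ be a set of $q\ge2$ states. Throughout, $\mu$ is a translation invariant extremal Gibbs measure on $F^{\mathbb Z^d}$, for a real-valued translation invariant potential of range $r$. Distances are taken in the supremum norm. We use three standard facts [13].

- The conditional law of a finite set of sites, given all the others, depends only on the sites within distance $r$ of that set.
- There is $\beta>0$ such that each state at a site has conditional probability at least $\beta$, given any other sites.
- The measure $\mu$ is ergodic under every sublattice $k\mathbb Z^d$.

Put $\Lambda_n=\{1,\dots,n\}^d$ and $N=n^d$, and let $\mu_n$ be the marginal on $\Lambda_n$. Logarithms are in base 2, $H$ denotes entropy, $h=\lim H(\mu_n)/N$, and $\|\cdot\|$ is the total variation distance. Unless stated otherwise, limits are taken as $n\to\infty$. The letter $c$ denotes positive constants independent of $n$.

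A *machine* has visible neurons indexed by $\Lambda_n$, with states in $F$, and some binary hidden neurons. It is given by a *synchronous kernel*

$$P(a,a')=\prod_s p_s(a,a'_s)$$

and an invariant probability $\pi$. The one-neuron transition probabilities $p_s$ are arbitrary. Let $(Z_t)$ be the stationary chain and $X_t$ its visible part. The machine is *exact* if $X_0$ has law $\mu_n$. Set

$$\Delta_t=\mathbb E\,\big\|\operatorname{Law}(X_t\mid Z_0)-\mu_n\big\|.$$

Property [IND] asks for exact machines with $\Delta_t\to0$.

### 2.2. Noise Capacity

A *splitting* of a probability $\nu$ is a random product probability $\xi$, taking finitely many values, such that $\mathbb E\xi=\nu$. Write $D(\xi\,|\,\nu)=\log\max_x\xi(x)/\nu(x)$. For $0\le m\le\infty$, define

$$\kappa(m)=\limsup_{n\to\infty}\frac1N\sup\Big\{\mathbb E H(\xi):\ \xi\text{ splits }\mu_n,\ \ \mathbb E D(\xi\,|\,\mu_n)\le H(\mu_n)+mN\Big\}.\tag{1}$$

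For $m=\infty$ the constraint is void, and $h-\kappa(\infty)$ is the multivariate Wyner common information per site.

We shall use two elementary splittings. The *Dirac splitting* is $\xi=\delta_x$ with $x$ drawn from $\mu_n$. It has $\mathbb ED=H(\mu_n)$.

For the second, let $\chi\le(r+1)^d$ be the chromatic number of the interaction graph, and let $h^-=H(x_0\mid x_s,\ s\ne0)>0$ be the erasure entropy [14]. Choose a set $I$ of at least $N/\chi-o(N)$ pairwise noninteracting sites, at distance more than $r$ from the complement of $\Lambda_n$. The conditional law given the states outside $I$ is a product. This *conditional splitting* satisfies

$$\mathbb EH(\xi)=|I|h^-,\qquad \mathbb ED(\xi\,|\,\mu_n)=H(\mu_n)-|I|h^-.\tag{2}$$

For any splitting, if $x$ is drawn from $\xi$, then

$$\mathbb EH(\xi)=\sum_sH(x_s\mid\xi,x_{\Lambda_n\setminus s})\le Nh^-+o(N),$$

a known bound (see [15]). Therefore

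$$h^-/\chi\ \le\ \kappa(0)\ \le\ \kappa(m)\ \le\ \kappa(\infty)\ \le\ h^-.\tag{3}$$

## 3. OPTIMAL NUMBER OF STEPS

The construction takes three lemmas. The first gives a splitting whose entropy and divergence are controlled surely. The second shows that a chain with random rows mixes. The third makes the equilibrium exact.

For use in Section 4, we allow a few frozen sites. Let $W=W_n\subset\Lambda_n$ have $o(N)$ elements, and let $\rho=\rho_n$ be $\mu_n$ conditioned on given states on $W$. A *$k$-block* is a translate of $\Lambda_k$ by a vector of $k\mathbb Z^d$. We call $\rho$ *typical* if, for every $k$, the empirical distribution of the patterns in the $k$-blocks of $\Lambda_n$ tends to $\mu_k$ in $\rho$-probability. By the ergodic theorem, $\rho=\mu_n$ is typical.

LEMMA 1. *Let $\rho$ be typical, $0\le m\le\infty$ and $\epsilon>0$. There is $\theta\in(0,\epsilon)$ such that the following holds for large $n$.*

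*There is a set $E\subset\Lambda_n\setminus W$ of at least $cN$ sites, at distance more than $2r$ from each other and from the complement of $\Lambda_n$. Write $x=(z,u)$ with $u=x_E$, so that $\rho(z,u)=\lambda(z)\gamma_z(u)$ with $\gamma_z$ a product. There are a set $T$ of values of $z$, a function $\phi(z)\in[0,1]$, and a random product probability of the form $\xi(z,u)=\xi(z)\gamma_z(u)$, such that:*

1. *$\mathbb E\xi=\phi\rho/\lambda(\phi)$, where $\lambda(\phi)\to1$ and $\phi\le2^{-cN}$ outside $T$;*
2. *surely, $H(\xi)\ge(\kappa(m)-\epsilon)N$ and $D(\xi\,|\,\rho)\le(h+m-3\theta)N$;*
3. *$|\log\rho(z,u)+hN|\le\theta N/2$ for all $z\in T$ and all $u$.*

PROOF. Fix a small $\eta>0$ and put $\theta=\eta h^-/(10\chi)$. Take a large $k$ for which $\mu_k$ has a splitting that is admissible in (1) and has mean entropy at least $(\kappa(m)-\eta)k^d$. Use it with probability $1-2\eta$, and use the conditional and Dirac splittings with probability $\eta$ each. By (2), the mean divergence is then at most $H(\mu_k)+(m-5\theta)k^d$.

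Let $i$ be a site in the middle of the block. Let $K$ consist of the sites other than $i$ that lie within distance $r$ of $i$ or of the complement of the block. Modify each product measure as follows. Draw the states on $K$ from it, and replace its factors on $K$ by Dirac masses at these states. Then replace its factor at $i$ by the conditional law of $x_i$ under $\mu$ given these states. Both operations preserve the mean $\mu_k$.

Changing $l$ factors of a product changes $H$ by at most $l\log q$. It raises $D$ by at most $l\log(q/\beta)$, as one sees by comparing any configuration with the one carrying the most likely states of the $l$ old factors. Here $l=O(k^{d-1})$. For $\eta$ small and $k$ large, we therefore have $\mu_k=\sum_j\alpha_j\xi_j$ with

$$\sum_j\alpha_jH(\xi_j)\ge(\kappa(m)-\epsilon/2)k^d,\qquad \sum_j\alpha_jD(\xi_j\,|\,\mu_k)\le(h+m-4\theta)k^d.\tag{4}$$

For each pattern $y$ on the block without $i$, the Dirac splitting has produced a label $j(y)$, with $\alpha_{j(y)}=\eta\mu_k(y)$ and $\xi_{j(y)}=\mu_k(\cdot\mid y)$.

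Now consider the $k$-blocks $B\subset\Lambda_n\setminus W$, and let $E$ be the set of their middle sites. The *shell* of a block consists of its sites within distance $r$ of its complement. The shells and the sites outside these blocks number $O(N/k)+o(N)$. Given their states, the blocks are independent, with the same conditional laws as under $\mu_k$. Hence

$$\Big|\log\rho(x)-\sum_B\log\mu_k(x_B)\Big|\le O(N/k)+o(N),\tag{5}$$

where the constant in $O(N/k)$ does not depend on $k$.

Draw $x$ from $\rho$. Give each block, independently, a label $j_B$ with probabilities $\alpha_j\xi_j(x_B)/\mu_k(x_B)$. These probabilities do not depend on $u$. The labels determine the states on the shells. Thus, given the labels and the states outside the blocks, $x$ has a product law, with factor $\xi_{j_B}$ on $B$.

Call the labelling *regular* if each label $j$ has frequency within $\tau$ of $\alpha_j$, where $\tau>0$ is small. Let $\phi(z)$ be the probability of regularity given $z$. Let $\xi$ be the random product law just described, conditioned on regularity. Then $\mathbb E\xi=\phi\rho/\lambda(\phi)$, and $\lambda(\phi)\to1$ because $\rho$ is typical.

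Let $T$ consist of the $z$ in which each pattern $y$ has frequency within $2\tau/\eta$ of $\mu_k(y)$. Given $z$, the expected frequency of $j(y)$ is $\eta$ times the frequency of $y$. For $z\notin T$, it differs from $\alpha_{j(y)}$ by more than $2\tau$ for some $y$. Hoeffding's inequality then gives $\phi(z)\le2^{-cN}$, which proves 1.

Finally, 2 follows from (4) and (5), and 3 follows from (5) and $H(\mu_k)/k^d\to h$, provided $k$ is taken large and then $\tau$ small. ∎

LEMMA 2. *Fix $b>\theta>0$, $g>2\theta$ and $t\ge1$. For each $n$, let $\pi$ be a probability on a finite set, $A$ a subset, and $\xi$ a random probability on the set. Assume that*

$$\pi(A)\to1,\qquad |\log\pi(a)+bN|\le\theta N\quad(a\in A),$$

$$\mathbb E\xi\le(1+o(1))\pi,\qquad \mathbb E\,\xi\{a:\xi(a)>2^{-gN}\}\to0.$$

*Let $(\xi_a)_{a\in A}$ be independent copies of $\xi$. Let $P$ be a Markov kernel with $P(a,\cdot)=\xi_a$ for $a\in A$. Its other rows may depend on these copies in any way. Then $\mathbb E\|\pi P-\pi\|\to0$ and, uniformly in $a\in A$:*

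- *$H(P^t(a,\cdot))\ge(\min\{tg,b\}-2\theta)N$ with probability tending to 1;*
- *if $tg>b+\theta$, then $\mathbb E\|P^t(a,\cdot)-\pi\|\to0$.*

PROOF. For $a,a'\in A$, put $Q(a,a')=\xi_a(a')$ if this is at most $2^{-gN}$, and $Q(a,a')=0$ otherwise. The measure $\bar Q=\mathbb EQ(a,\cdot)$ is at most $(1+o(1))\pi$, and its mass tends to 1. With $|\cdot|_p$ denoting the $\ell^p$ norm, we have

$$|\bar Q-\pi|_1\to0,\qquad |\bar Q|_2^2\le2\cdot2^{-(b-\theta)N},\qquad |A|\le2^{(b+\theta)N}.$$

Let $\nu$ be a random measure supported by a fixed set $C\subset A$, and independent of the rows indexed by $C$. These rows are independent and have squared $\ell^2$ norm at most $2^{-gN}$. Hence

$$\mathbb E\,|\nu Q-\nu(A)\bar Q|_2^2\le2^{-gN}\,\mathbb E|\nu|_2^2.\tag{6}$$

Take $\nu=\pi1_A$. By the Cauchy–Schwarz inequality, the mean squared $\ell^1$ error is at most $2^{(2\theta-g)N}$. This proves the first assertion.

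To iterate (6), we must avoid using a row twice. Divide $A$ into $N$ classes of $\pi$-mass at most $2/N$. Fix $a\in A$ and a sequence of distinct classes $C_1,\dots,C_{t-1}$ not containing $a$. Put $\nu_0=\delta_a$ and $\nu_j=(\nu_{j-1}Q)1_{C_j}$. Then (6) applies to each $\nu_j$, and

$$\mathbb E|\nu_j|_2^2\le2^{-gN}\mathbb E|\nu_{j-1}|_2^2+|\bar Q|_2^2.$$

Let $\psi$ be the sum of $\nu_{t-1}Q$ over all such sequences, and $\omega\le1$ the sum of $\nu_{t-1}(A)$. Then $\psi\le P^t(a,\cdot)$. There are at most $N^t$ sequences, so one more use of (6) gives

$$\mathbb E|\psi-\omega\bar Q|_2^2\le N^{2t}\big(2^{-tgN}+2t\,2^{-(g+b-\theta)N}\big).\tag{7}$$

Moreover, $\mathbb E\omega\ge(\bar Q(A)-3t/N)^{t-1}\to1$, and $\mathbb E\psi(A)=\bar Q(A)\,\mathbb E\omega\to1$.

If $tg>b+\theta$, the right side of (7) is $o(1/|A|)$. Thus $\mathbb E|\psi-\pi|_1\to0$, which proves the last assertion.

In all cases, (7) gives $\mathbb E|\psi|_2^2\le2^{-(\min\{tg,b\}-\theta-o(1))N}$. By concavity of entropy and Jensen's inequality,

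$$H(P^t(a,\cdot))\ge\psi(A)\log\big(\psi(A)^2/|\psi|_2^2\big).$$

Markov's inequality now gives the entropy bound. ∎

LEMMA 3. *Let $\rho$ be typical, $0\le m<\infty$, $t\ge1$ and $\epsilon>0$. Let $\pi$ be the product of $\rho$ with the uniform law on $\lfloor mN\rfloor$ hidden neurons. For large $n$, there is an irreducible aperiodic synchronous kernel $P$ on the neurons outside $W$ such that $\pi P=\pi$ and*

$$H(P^t(a,\cdot))\ge\big(\min\{t(\kappa(m)+m),\,h+m\}-\epsilon\big)N$$

*outside a set of $\pi$-probability $o(1)$. If $t(\kappa(m)+m)>h+m$, one can also ensure that $\sum_a\pi(a)\|P^t(a,\cdot)-\pi\|\to0$.*

PROOF. Apply Lemma 1 with a sufficiently small $\epsilon'$. Include the hidden states in $u$, and give $\gamma_z$ and $\xi$ uniform factors on them. Configurations are now $a=(z,u)$, with $\pi(a)=\lambda(z)\gamma_z(u)$ and $\gamma_z(u)\le(1-\beta)^{|E|}\le2^{-cN}$.

*Random rows.* For $z\in T$, choose a maximal set $A_z$ of values of $u$ with $\gamma_z(A_z)\le(1-1/N)\phi(z)$. For $z\notin T$, let $A_z$ be empty. Uniformly in $z$,

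$$\gamma_z(A_z)=(1-1/N)\phi(z)+O(2^{-cN}).\tag{8}$$

Let $A=\{(z,u):u\in A_z\}$, and give each $a\in A$ an independent row $\xi_a$.

The assumptions of Lemma 2 hold with $b=h+m$ and $g=\kappa(m)+m-2\epsilon'$. For the last one, note that if $a$ is drawn from a product $\xi$, then $-\log\xi(a)$ has mean $H(\xi)$ and variance $O(N)$, uniformly in $\xi$. Lemma 2 and Markov's inequality give the required estimates on $P^t$ with probability tending to 1, whatever the remaining rows are. It remains to choose these rows so that $\pi$ is invariant.

*The error.* Provisionally, give each $(z,u)\notin A$ the row $\delta_z\otimes\gamma_z$. The image of $\pi$ is then $\lambda'(z)\gamma_z(u)$, where

$$\frac{\lambda'(z)}{\lambda(z)}=1-\gamma_z(A_z)+\sum_{a\in A}\pi(a)\frac{\xi_a(z)}{\lambda(z)}.$$

The terms of the sum are independent. By Lemma 1, they lie in $[0,2^{-2\theta N}]$. This is where the constraint in (1) is used. By (8), the sum has mean

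$$\pi(A)\phi(z)/\lambda(\phi)=\gamma_z(A_z)+O(2^{-cN}).$$

By Bernstein's inequality, it deviates from its mean by more than $2^{-\theta N/2}$ with probability at most $2\exp(-2^{\theta N}/5)$. There are at most $q^N$ values of $z$. Hence, with probability tending to 1, the excess $e=\lambda'-\lambda$ satisfies

$$|e(z)|\le2^{-cN}\lambda(z)\quad\text{for every }z.\tag{9}$$

*A flow.* Call $z$ and $z'$ neighbours if they differ at one site. For each pair $(y,y')$, send the signed amount $e(y)\lambda(y')$ from $y$ to $y'$, changing the sites in lexicographic order. Since $\sum e=0$, the net outflow at $z$ is $e(z)$.

Suppose a path passes from $z$ to $z'$ by changing the site $s$. Then $y$ agrees with $z$ on the sites $\ge s$, and $y'$ agrees with $z$ on the sites $<s$. By (9), the total amount on this edge is at most $2^{-cN}\lambda(z_{<s})\lambda(z_{\ge s})$ in absolute value. We claim that

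$$\lambda(z_{<s})\lambda(z_{\ge s})\le2^{o(N)}\lambda(z).\tag{10}$$

Indeed, let $V$ be the set of sites of $\Lambda_n$ before $s$. Let $\partial$ consist of the $O(n^{d-1})$ sites of $V$ within distance $r$ of $\mathbb Z^d\setminus V$. The Markov property gives

$$\mu(x_V\mid x_{\Lambda_n\setminus V})\ge\beta^{|\partial|}\mu(x_{V\setminus\partial}\mid x_\partial)\ge\beta^{|\partial|}\mu(x_V).$$

Conditioning on $W$ multiplies probabilities by at most $\beta^{-|W|}$. Thus $\rho(x_{<s})\rho(x_{\ge s})\le2^{o(N)}\rho(x)$, and summing over the states on $E$ gives (10).

Neighbours have $\lambda$-masses within a factor $1/\beta$. Adding the same small amount in both directions on each edge, we obtain numbers $f(z,z')$, indexed by ordered pairs of neighbours, with

$$0<f(z,z')\le2^{-cN}\min\{\lambda(z),\lambda(z')\},\qquad \sum_{z'}\big(f(z,z')-f(z',z)\big)=e(z).\tag{11}$$

*Exact correction.* For each $z$, the values $u\notin A_z$ have $\gamma_z$-mass at least $1/N$, and each has exponentially small mass. Divide them into $2qN$ groups of $\gamma_z$-mass at least $1/(4qN^2)$. Assign a separate group to each edge leaving $z$ and to each edge entering $z$.

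Consider an edge $(z,z')$. Let $M$ and $M'$ be the $\pi$-masses of its groups over $z$ and over $z'$, and write $f=f(z,z')$. Replace the provisional rows of these two groups by

$$\Big(\delta_z+\frac fM(\delta_{z'}-\delta_z)\Big)\otimes\gamma_z\qquad\text{and}\qquad \delta_{z'}\otimes\Big(\gamma_{z'}+\frac f{M'}(\gamma_{z'}-\gamma_z)\Big),$$

respectively. The first is a product because $z$ and $z'$ differ at one site. The second is a product because that site is within distance $r$ of at most one site of $E$, so $\gamma_z$ and $\gamma_{z'}$ differ in at most one factor. Both are probabilities, since $f/M$ and $f/M'$ are exponentially small.

Together, these changes add $f\,(\delta_{z'}\otimes\gamma_{z'}-\delta_z\otimes\gamma_z)$ to the image of $\pi$. After all edges are treated, (11) gives $\pi P=\pi$.

After any step, every value of $u$ is possible, and a suitable $u$ allows a move to any chosen neighbour of $z$. Hence $P$ is irreducible. It is aperiodic because $P(a,a)>0$ for $a\notin A$. ∎

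THEOREM 1. *Let $\mu$ be as in Section 2.1, $0\le m<\infty$ and $t\ge1$.*

- *If $t(\kappa(m)+m)>h+m$, then* [IND] *holds, with irreducible aperiodic machines.*
- *If $t(\kappa(m)+m)<h+m$, then every sequence of exact machines with at most $mN$ hidden neurons satisfies*

$$\liminf_{n\to\infty}\Delta_t\ \ge\ \frac{h+m-t(\kappa(m)+m)}{\log q}\ >\ 0.$$

PROOF. The first part is Lemma 3 with $W$ empty.

For the second, let $\xi_a$ be the visible part of the row $P(a,\cdot)$. Exactness gives $\sum_a\pi(a)\xi_a=\mu_n$, so $\xi_{Z_0}$ is a splitting. Each term of this sum is at most $\mu_n$, so $D(\xi_a\,|\,\mu_n)\le-\log\pi(a)$. Consequently,

$$\mathbb ED(\xi_{Z_0}\,|\,\mu_n)\le H(\pi)\le H(\mu_n)+mN.$$

The splitting is thus admissible in (1), and $H(X_1\mid Z_0)\le(\kappa(m)+o(1))N$. By the chain rule and stationarity,

$$H(X_t\mid Z_0)\le(t-1)H(Z_1\mid Z_0)+H(X_1\mid Z_0)\le tH(X_1\mid Z_0)+(t-1)mN.\tag{12}$$

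On the other hand, the usual continuity bound for entropy gives

$$H(X_t\mid Z_0)\ge H(\mu_n)-\Delta_tN\log q-1.\tag{13}$$

Comparing (12) with (13) ends the proof. ∎

We now drop exactness. By convexity, $\Delta_t\to0$ still forces the visible equilibrium to approach $\mu_n$ in total variation.

THEOREM 2. *Let $\mu$ be as in Section 2.1, and consider machines without hidden neurons, not necessarily exact. If $t\kappa(\infty)>h$, there are such machines with positive transitions and $\Delta_t\to0$. If $t\kappa(\infty)<h$, every sequence of such machines has $\liminf\Delta_t>0$.*

PROOF. Suppose $t\kappa(\infty)>h$. Apply Lemma 1 with $\rho=\mu_n$ and $m=\infty$. Then apply Lemma 2 with $A=\{(z,u):z\in T\}$, $b=h$, and Dirac rows outside $A$. We get synchronous kernels $P$ and positive numbers $\delta\to0$ such that

$$\|\mu_nP-\mu_n\|\le\delta,\qquad \mu_n(G)\ge1-\delta,\qquad\text{where }G=\{a:\|P^t(a,\cdot)-\mu_n\|\le\delta\}.$$

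Started from $\mu_n$, the chain is outside $G$ at time $j$ with probability at most $(j+1)\delta$. Put $L=\lfloor\delta^{-1/3}\rfloor$. There is then a state $a_0$ from which the chain stays in $G$ at times $0,\dots,L$ with probability at least $1/2$.

Replace the rows outside $G$ by $\delta_{a_0}$, and let $\pi'$ be any invariant law of the new kernel. For $1\le j\le L$, consider the event that the stationary chain is outside $G$ at time $j$ and inside at the next $L$ times. These events are disjoint, and each has probability at least $\pi'(G^c)/2$. Hence $\pi'(G^c)\le2/L$.

The old and new chains can be coupled until they leave $G$. So the new machine has $\Delta_t\le\delta+2(t+1)/L$, for every choice of $\pi'$. Now mix each $p_s$ with a small amount of the uniform law. As this amount tends to 0 with $n$ fixed, every limit of the equilibria is such a $\pi'$. The bound therefore persists up to an arbitrarily small error.

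Conversely, suppose $\Delta_t\to0$ along a subsequence. Fix $k$, and let $\Gamma(\nu)$ be the supremum of $\mathbb EH(\xi)$ over the splittings of a law $\nu$ on $F^{\Lambda_k}$. This function is concave, hence continuous at the interior point $\mu_k$. On each $k$-block, $P(Z_0,\cdot)$ splits a law within distance $\Delta_t$ of $\mu_k$. Thus

$$H(X_1\mid Z_0)\le\big(\Gamma(\mu_k)/k^d+o(1)\big)N.$$

Use (12) and (13), and let $k\to\infty$. This gives $t\kappa(\infty)\ge h$. ∎

## 4. CELLULAR AUTOMATA

The rules built above read the whole box. We now show that local rules can renew entropy at the same rate per site.

A *cellular automaton* is a synchronous kernel on $F^{\mathbb Z^d}$ whose rule is translation invariant and has finite range. Zero transition probabilities are allowed. If such a kernel $P$ preserves $\mu$, start it from $\mu$ and put

$$h_t(P)=\lim_{n\to\infty}\frac1NH\big(X_t|_{\Lambda_n}\ \big|\ X_0\big).$$

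The limit exists by subadditivity. The difference $h-h_t(P)$ is the information per site that $X_t$ retains about $X_0$.

THEOREM 3. *Let $\mu$ be as in Section 2.1. For every $t\ge1$,*

$$\sup_P h_t(P)=\min\{h,\ t\kappa(0)\},$$

*where the supremum is over the cellular automata, of any finite range, that preserve $\mu$.*

PROOF. Let $P$ have range $R$. The law of $X_1|_{\Lambda_n}$ given $X_0$ is a splitting of $\mu_n$, indexed by the pattern of $X_0$ on a box of side $n+2R$. As in Theorem 1, its mean divergence is at most $H(\mu_{n+2R})=H(\mu_n)+o(N)$. By (2), mixing it with a proportion $o(1)$ of the conditional splitting makes it admissible for $m=0$. Hence $h_1(P)\le\kappa(0)$. The chain rule, applied to boxes that shrink by $R$ on each side at each step, gives $h_t(P)\le th_1(P)$. Clearly $h_t(P)\le h$ as well.

For the opposite inequality, put $v=\min\{h,t\kappa(0)\}$ and fix a small $\epsilon>0$. Distinguish a state $0\in F$ and let $\ell=\lfloor n^{1/4}\rfloor$. A site $s$ is a *marker* if $x$ equals $0$ throughout $s+\Lambda_{\ell^2}$.

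Let $W$ consist of the sites of $\Lambda_n$ that belong to $\ell\mathbb Z^d$ or lie within distance $\ell^2$ of the complement of $\Lambda_n$. Then $|W|=o(N)$. Call a pattern on $\Lambda_n$ *sealed* if every translate of $\Lambda_{\ell^2}$ inside $\Lambda_n$ contains a site of $W$ with nonzero state. This fails with probability at most $N(1-\beta)^{\ell^d}$, which tends to 0. In a sealed box, changing the states outside $W$ neither creates nor destroys a marker.

By the ergodic theorem, Markov's inequality and a diagonal argument, there are sets $G_n$ of patterns on $W$, of probability tending to 1, such that $\mu_n(\cdot\mid w_n)$ is typical for every sequence $w_n\in G_n$. Since the sequence is arbitrary, Lemma 3 with $m=0$ applies uniformly on $G_n$. It gives kernels $P_w$ that fix the states $w$ on $W$ and preserve $\mu_n(\cdot\mid w)$. For $w\notin G_n$, let $P_w$ be the identity.

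Call a pattern $a$ on $\Lambda_n$ *good* if it is sealed and $H(P_{a_W}^t(a,\cdot))\ge(v-\epsilon)N$. Fix $n$ so large that $\ell^2\ge r$ and good patterns have probability at least $1-\epsilon$.

The marker field is ergodic. For each $s\neq0$, with positive probability the origin is a marker and $s$ is not, so the marker field almost surely has no period. We use Rokhlin's lemma [16]: every free probability preserving action of $\mathbb Z^d$ has an event whose translates by $\Lambda_n$ are disjoint and have total probability arbitrarily close to 1.

Approximate this event by one that depends on finitely many markers, and remove its intersections with its translates by the nonzero vectors of $\Lambda_n-\Lambda_n$. We obtain a local event $\mathcal R$, determined by the markers, whose translates by $\Lambda_n$ are disjoint and which satisfies $N\mu(\mathcal R)\ge1-\epsilon$. Replacing $\mathcal R$ by the best of these $N$ translates, we may assume that

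$$N\mu\big(\mathcal R\cap\{x_{\Lambda_n}\text{ is good}\}\big)\ge1-2\epsilon.\tag{14}$$

*Select* the box $s+\Lambda_n$ if it is sealed and the configuration seen from $s$ lies in $\mathcal R$. Selected boxes are disjoint. Let $P$ apply the appropriate $P_w$ independently in each selected box, and leave all other sites unchanged. This is a cellular automaton, and it does not change the family of selected boxes.

Whether a given box is selected does not depend on the states that $P_w$ can alter there. Hence the operation "update this box if it is selected" preserves $\mu$. These operations commute, and only finitely many of them affect a given local function. So $\mu P=\mu$.

Given $X_0$, the selected boxes evolve independently. By (14), $h_t(P)\ge(1-2\epsilon)(v-\epsilon)$. ∎

## 5. THE COST OF EXACTNESS AND OF REVERSIBILITY

We first show that the constraint in (1) cannot be omitted.

PROPOSITION 1. *Fix $r\ge1$. Consider the lattice gas on $\mathbb Z$ with weight $p$ for each particle, and an extra factor $p$ for each pair of particles at distance at most $r$. As $p\to0$,*

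$$h/\kappa(\infty)\to1,\qquad h/\kappa(0)\to r+1.$$

*Thus, for small $p$ and without hidden neurons, approximate machines achieve $\Delta_t\to0$ with $t=2$, while exact ones need $t>r$.*

PROOF. In this proof, $o(\cdot)$ refers to $p\to0$. Put $L=p\log(1/p)$. A site is occupied with conditional probability at most $p$, and with probability $p/(1+p)$ if it has no particle within distance $r$. Hence $h\sim h^-\sim L$. By (3), $\kappa(\infty)\le(1+o(1))L$ and $\kappa(0)\ge(1-o(1))L/(r+1)$.

To bound $\kappa(\infty)$ from below, condition on gaps of $r$ sites that separate segments of $k$ sites. When both adjacent gaps are empty, pair each one-particle pattern of the segment with a fraction $1/k$ of the empty pattern. Each pair is a product measure with one random site, occupied with probability $kp/(1+kp)$. Use Dirac masses for all other patterns. This gives $\kappa(\infty)\ge(1-o(1))Lk/(k+r)$ for every $k$, so $\kappa(\infty)\sim L$.

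Now let $\xi$ be admissible for $m=0$, and put $a_i=\xi(x_i=1)$. Then $\mathbb Ea_i\le p$, and $\mathbb Ea_ia_j\le p^3$ for $0<|i-j|\le r$. The *mass* of a random set $J$ of sites is $n^{-1}\mathbb E\sum_{i\in J}a_i$. Fix $\eta\in(0,1/2)$.

The entropy at site $i$ is at most $a_i\log(e/a_i)$. So the sites with $a_i>\eta$ contribute $o(L)$ to $\mathbb EH(\xi)/n$. By concavity, a set of mass at most $Cp$ contributes at most $(C+o(1))L$.

Call $i$ *crowded* if $a_j\ge\eta p$ for some $j\ne i$ within distance $r$. The crowded sites have mass at most $2rp^2/\eta$. The sites with $a_i<\eta p$ have mass at most $\eta p$. The uncrowded sites with $\eta p\le a_i\le(1+\eta)p$ are more than $r$ apart, so their mass is at most $(1+\eta)p\,(1/(r+1)+1/n)$.

There remains $J=\{i:(1+\eta)p<a_i\le\eta\}$. Let $y$ have particles exactly on $J$ and at the sites with $a_i>1/2$. We have $\mu_n(y)\le p^{|y|}$, where $|y|$ counts particles, and $1-a\ge4^{-a}$ for $0\le a\le1/2$. Therefore

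$$D(\xi\,|\,\mu_n)\ge\sum_{i\in J}\log(a_i/p)-2\sum_ia_i.$$

Admissibility gives $n^{-1}\mathbb E\sum_J\log(a_i/p)\le(1+o(1))L$. For small $p$, the maximum of $a/\log(a/p)$ on $[(1+\eta)p,\eta]$ is attained at $\eta$. So $J$ has mass at most $(1+o(1))\eta p$.

Altogether, $\kappa(0)\le(1/(r+1)+3\eta+o(1))L$. Let $\eta\to0$. ∎

The next bound applies in particular to the Boltzmann machines of [1].

PROPOSITION 2. *If $\mu$ is not a product measure, there is $c>0$ such that, for large $n$, every exact reversible machine has $\Delta_t\ge c^t$ for all $t$, whatever its number of hidden neurons.*

PROOF. Choose $k$ such that $\mu_k$ is not a product. It is at positive distance from the compact set of products. The restriction of each row of $P$ to $\Lambda_k$ is a product. Hence, for some pattern $y$ on $\Lambda_k$, the function $f=1_y-\mu_k(y)$ satisfies $\|Pf\|_2^2\ge c$ in $L^2(\pi)$.

Since $P$ is self-adjoint, the spectral theorem and Jensen's inequality give

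$$\|P^tf\|_2^2\ge\|f\|_2^2\,\big(\|Pf\|_2^2/\|f\|_2^2\big)^t.\tag{15}$$

The right side is at least $c^t$. The left side is at most $\|P^tf\|_1\le\Delta_t$. ∎

COROLLARY. *For the critical Ising model on $\mathbb Z^2$,* [IND] *holds with $t=3$ and $m=0$. For large $n$, every exact reversible machine, with any number of hidden neurons, has $\Delta_t\ge\frac1{12}(1-Cn^{-7/4})^{2t}$, where $C$ is an absolute constant.*

PROOF. We use the following classical facts [17]. The critical coupling $J$ satisfies $\sinh 2J=1$, the Gibbs measure is unique, and $h=0.442\ldots$ bits. Neighbouring spins have correlation $1/\sqrt2$, and the correlation at distance $l$ is of order $l^{-1/4}$.

Let $S$ be the sum of the four neighbours of the origin, and let $Y=S\tanh(JS)/\sqrt2$. Then $\mathbb EY=\mathbb E[Sx_0]/\sqrt2=2$. For $|S|=0,2,4$, we have $Y=0,1,8/3$, and the conditional entropy of $x_0$ is $1$, $0.600\ldots$, $0.187\ldots$, respectively. In each case this entropy exceeds $0.84-Y/4$, so $h^-\ge0.34$. Since $\chi=2$, (3) gives $3\kappa(0)\ge0.51>h$, and Theorem 1 applies.

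For a reversible machine, let $f$ be the sum of the visible spins, so that $\|f\|_2^2\ge cn^{15/4}$. Under a product measure, $f$ has variance at most $n^2$. Thus $\|f\|_2^2-\|Pf\|_2^2\le n^2$, and (15) gives

$$\|P^tf\|_2^2\ge(1-Cn^{-7/4})^t\|f\|_2^2.$$

The left side equals $\mathbb E[P^tf(Z_0)f(X_t)]$, which would vanish if $Z_0$ and $X_t$ were independent. The Cauchy–Schwarz inequality, applied to the difference of the joint and product laws, gives $\|P^tf\|_2^4\le4\Delta_t\|f\|_4^4$. Lebowitz's inequality [18] gives $\|f\|_4^4\le3\|f\|_2^4$, and the bound follows. ∎

REMARKS.

(1) If $(h+m)/(\kappa(m)+m)$ is not an integer, the least $t$ satisfying [IND] is the next integer above it. If it is an integer, the least $t$ is that integer or the following one, and we do not decide which.

(2) By (3), the threshold without hidden neurons lies between $h/h^-$ and $\chi h/h^-$. For nearest neighbour fields, this locates it within a factor of two. Proposition 1 shows that the factor $\chi$ can be asymptotically sharp. Two steps suffice as soon as $m>h-2h^-/\chi$.

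(3) The rules are obtained by random choice, and we make no claim about the cost of computing them. The estimates concern a start in equilibrium, and so cover all initial configurations outside a set of vanishing probability. They do not bound the mixing time from the worst configuration. The automata built for Theorem 3 freeze a small proportion of the sites, and are not ergodic.

## REFERENCES

1. L. Younes, Synchronous Boltzmann machines can be universal approximators, *Appl. Math. Lett.* **9** (3), 109–113, (1996).
2. D.A. Dawson, Synchronous and asynchronous reversible Markov systems, *Canad. Math. Bull.* **17**, 633–649, (1975).
3. O. Kozlov and N. Vasilyev, Reversible Markov chains with local interaction, In *Multicomponent Random Systems*, pp. 451–469, Dekker, New York, (1980).
4. P. Dai Pra, B. Scoppola and E. Scoppola, Sampling from a Gibbs measure with pair interaction by means of PCA, *J. Stat. Phys.* **149**, 722–737, (2012).
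5. W. Feng, Y. Sun and Y. Yin, What can be sampled locally?, arXiv:1702.00142, (2017).
6. M. Fischer and M. Ghaffari, A simple parallel and distributed sampling technique: Local Glauber dynamics, arXiv:1802.06676, (2018).
7. I. Marcovici and S. Taati, Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful, arXiv:2605.16904, (2026).
8. A.D. Wyner, The common information of two dependent random variables, *IEEE Trans. Inform. Theory* **21**, 163–179, (1975).
9. G.R. Kumar, C.T. Li and A. El Gamal, Exact common information, In *IEEE International Symposium on Information Theory*, pp. 161–165, (2014).
10. L. Yu and V.Y.F. Tan, On exact and ∞-Rényi common informations, *IEEE Trans. Inform. Theory* **66**, 3366–3406, (2020).
11. C. Bordenave, P. Caputo and J. Salez, Cutoff at the "entropic time" for sparse Markov chains, *Probab. Theory Related Fields* **173**, 261–292, (2019).
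12. M. Jerrum and A. Sinclair, Approximating the permanent, *SIAM J. Comput.* **18**, 1149–1178, (1989).
13. H.-O. Georgii, *Gibbs Measures and Phase Transitions*, Second edition, De Gruyter, Berlin, (2011).
14. S. Verdú and T. Weissman, The information lost in erasures, *IEEE Trans. Inform. Theory* **54**, 5030–5058, (2008).
15. T. Austin, Multi-variate correlation and mixtures of product measures, *Kybernetika* **56**, 459–499, (2020).
16. Y. Katznelson and B. Weiss, Commuting measure-preserving transformations, *Israel J. Math.* **12**, 161–173, (1972).
17. B.M. McCoy and T.T. Wu, *The Two-Dimensional Ising Model*, Harvard University Press, (1973).
18. J.L. Lebowitz, GHS and other inequalities, *Comm. Math. Phys.* **35**, 87–92, (1974).
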